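# An Elementary Analysis of Geometric Convexity Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rademacher and Vempala showed that approximate convexity of a compact set of positive volume in $\mathbb{R}^n$ can be tested, with two-sided error, using $(cn/\epsilon)^n$ random points from the set and $\mathsf{poly}(n)/\epsilon$ membership queries. We give a short, self-contained proof of this theorem, for the same algorithm and with an explicit constant. It rests on Fubini's theorem, Markov's inequality and the linear dependence of $n+1$ vectors in $\mathbb{R}^n$. We also give a short proof of their exponential lower bound for testing along random lines. For $n\ge3$, it shows that their example has relative distance at least $1/(3n-4)$ from every convex set, improving on $1/(12n^2)$.

## 1 Introduction

A convex body is well approximated by the convex hull of sufficiently many of its random points. A set that is far from convex is not well approximated by any convex hull. Rademacher and Vempala [1] turned this contrast into a convexity test, and their main theorem ([1], Theorem 6) says that $(cn/\epsilon)^n$ points suffice. The difficulty is to bound the volume missed by the hull, for all convex bodies at once and with control of the dependence on $n$. How much geometry does such a bound require?

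The proof in [1] quotes two substantial results: Groemer's theorem that ellipsoids are the worst case [2], and an estimate for random polytopes in the ball [3]. The shortest alternative we know is Naszódi's proof [4] of a result of Giannopoulos and Milman [5]. It shows that the hull contains a slightly shrunken copy of the body, using Grünbaum's inequality, the VC-dimension of halfspaces and the $\epsilon$-net theorem. In fixed dimension its sample size has an extra factor $\log(1/\epsilon)$. For the volume estimate, this factor can be avoided by quoting the halfspace depth bound of [6] in place of the $\epsilon$-net theorem.

The proof given here uses none of these results. It places a small centrally symmetric set around each interior point of the body and waits until $n+1$ samples in that set enclose the point. The ingredients are classical, and each takes a few lines to prove. The symmetric set comes from Stein's averaging argument [7], and the enclosing probability is the easiest case of Wendel's sign argument [8]. Shrinking by a homothety is used in [4], and repeated independent attempts to enclose a point are used in [6, 9]. The closest precedent is the work of Bárány and Larman [10], who apply Wendel's theorem in symmetric neighborhoods and then use cap coverings. Our observation is that scaled translates of one symmetric set, with a first moment bound on the waiting time, already give the whole theorem.

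We first prove the theorem in this way. Next we turn to the other main result of [1], that testing along random lines needs exponentially many lines. (For a related test based on segments, Blais and Bommireddi [11] later found hard examples at constant distance from convex.) We keep the example of [1] but describe it by one inequality, which reduces both halves of the proof to statements about intervals. Finally, the abstract of [1] states the upper bound as $\mathsf{poly}(n)(c/\epsilon)^n$, without the factor $n^n$ that appears in its Theorem 6. We prove the theorem as stated, and explain why this algorithm cannot achieve the smaller bound with an absolute constant $c$.

## 2 Preliminaries

Throughout, $0<\epsilon\le1$ and $S\subseteq\mathbb{R}^n$ is compact with positive volume. A *convex body* is a compact convex set with nonempty interior. Random points from a set are independent and uniformly distributed. We write $V_{n-1}$ for $(n-1)$-dimensional volume, $e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, and

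$$d(A,B)=\operatorname{vol}(A\setminus B)+\operatorname{vol}(B\setminus A).$$

**Definition 1.** *The set $S$ is* $\epsilon$-convex *if $d(S,K)\le\epsilon\operatorname{vol}(S)$ for some $K$ that is a convex body or is empty.*

An algorithm sees $S$ through a *membership oracle*, which decides whether a given point is in $S$, and a *random oracle*, which returns a random point from $S$. It should answer "YES" when $S$ is convex and "NO" when $S$ is not $\epsilon$-convex, in each case with probability at least $3/4$.

## 3 An Algorithm Based on Convex Hulls

The following is the $n$-dimensional algorithm of [1], with the rounding made explicit.

> **Hull algorithm**
>
> INPUT: The two oracles for $S$, and parameters $\epsilon$ and $m$.
>
> 1. Form the convex hull $C$ of $m$ random points from $S$.
> 2. Draw $\lfloor4/\epsilon\rfloor$ further random points from $S$. Answer "NO" unless all are in $C$.
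> 3. Draw $\lfloor6/\epsilon\rfloor$ random points from $C$. Answer "YES" if all are in $S$, and "NO" otherwise.

### 3.1 A Random Hull Misses Little Volume

We begin with the two classical facts, from [7] and [8] respectively.

**Lemma 2.** *A convex body $K\subseteq\mathbb{R}^n$ of volume $1$ can be translated so that $\operatorname{vol}(K\cap-K)\ge2^{-n}$.*

*Proof.* By Fubini's theorem, $\int\operatorname{vol}(K\cap(w-K))\,dw=1$. The integrand vanishes outside $K+K=2K$, which has volume $2^n$. So it is at least $2^{-n}$ at some $w$. Move the origin to $w/2$. □

**Lemma 3.** *If $B=-B$ is a convex body in $\mathbb{R}^n$, the convex hull of $n+1$ random points from $B$ contains the origin with probability at least $2^{-n}$.*

*Proof.* The points $Y_0,\dots,Y_n$ satisfy a linear relation $\sum\lambda_iY_i=0$ with $\sum|\lambda_i|=1$. Hence at least two of the $2^{n+1}$ choices of signs give $0\in\operatorname{conv}\{\pm Y_0,\dots,\pm Y_n\}$: the signs of the $\lambda_i$ (counting $0$ as positive) and their opposites. Since $B=-B$, all choices of signs have the same probability of doing so. □

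**Lemma 4.** *Let $C$ be the convex hull of $m\ge 1$ random points from a convex body $K\subseteq\mathbb{R}^n$. Then*

$$\mathbb{E}\big(\operatorname{vol}(K\setminus C)\big)\le14\,n\,m^{-1/n}\operatorname{vol}(K).$$

*Proof.* Scale $K$ to volume $1$. For $n=1$ the left side is $2/(m+1)$, so let $n\ge2$. Translate $K$ as in Lemma 2 and put $B=K\cap-K$.

Fix $0<t\le1$ and $x\in(1-t)K$. By convexity $x+tB\subseteq K$, and a random point from $K$ lands in $x+tB$ with probability $p\ge(t/2)^n$. Extend the sample to an infinite sequence, and split the points that land in $x+tB$ into consecutive groups of $n+1$. These points are independent, uniform in $x+tB$, and independent of their arrival times.

Each group takes $(n+1)/p$ draws on average. By Lemma 3, its hull contains $x$ with probability at least $2^{-n}$. So the expected number of draws until some group encloses $x$ is at most

$$2^n\,\frac{n+1}{p}\le(n+1)\Big(\frac4t\Big)^n\le\Big(\frac7t\Big)^n,$$

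because $n+1\le(7/4)^n$ for $n\ge2$. If $x\notin C$, more than $m$ draws are needed. By Markov's inequality,

$$\mathbb{P}(x\notin C)\le(a/t)^n,\qquad\text{where }a=7m^{-1/n}.\tag{1}$$

For $x\in K$, let $t(x)$ be the largest $t\in[0,1]$ with $x\in(1-t)K$. The points with $t(x)\ge t$ have volume $(1-t)^n$. Thus, for random $x$, the variable $t(x)$ has density $n(1-t)^{n-1}\le n$. Integrating (1) gives

$$\mathbb{E}\big(\operatorname{vol}(K\setminus C)\big)=\int_K\mathbb{P}(x\notin C)\,dx\le n\int_0^\infty\min\{1,(a/t)^n\}\,dt=\frac{n^2a}{n-1}\le2na.\qquad\square$$

### 3.2 The Algorithm Is Correct

**Theorem 5.** *Let $m\ge(224n/\epsilon)^n$. If $S$ is convex, the hull algorithm answers "YES" with probability at least $3/4$. If $S$ is not $\epsilon$-convex, it answers "NO" with probability at least $7/8$. It makes at most $m+4/\epsilon$ calls to the random oracle and $6/\epsilon$ calls to the membership oracle.*

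*Proof.* Since $m\ge n+1$, the hull $C$ is almost surely a convex body.

Suppose that $S$ is convex. Then $C\subseteq S$, so step 3 cannot reject. By Lemma 4, each point of step 2 falls outside $C$ with probability at most $14\epsilon/224=\epsilon/16$. The probability of rejection is therefore at most $(4/\epsilon)(\epsilon/16)=1/4$.

Now suppose that $S$ is not $\epsilon$-convex. Condition on $C$ and put

$$\alpha=\frac{\operatorname{vol}(S\setminus C)}{\operatorname{vol}(S)},\qquad\beta=\frac{\operatorname{vol}(C\setminus S)}{\operatorname{vol}(S)},$$

so that $\alpha+\beta>\epsilon$. A point of step 2 passes with probability $1-\alpha\le1/(1+\alpha)$. A point of step 3 passes with probability $(1-\alpha)/(1-\alpha+\beta)\le1/(1+\beta)$. Each step uses at least $3/\epsilon$ points, so the probability of "YES" is at most

$$\big((1+\alpha)(1+\beta)\big)^{-3/\epsilon}\le(1+\epsilon)^{-3/\epsilon}\le\frac18.$$

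The last inequality uses $2^\epsilon\le1+\epsilon$ for $0<\epsilon\le1$. □

Theorem 6 of [1] takes $m=(224cn/\epsilon)^n$ for an unspecified constant $c$, so Theorem 5 proves it with $c=1$. The computation is the same as in [1]: membership in $C$ is a linear program, and $C$ can be sampled by a random walk without consulting the oracles for $S$. Exact sampling is not needed. If the points of step 3 lie in $C$ and their joint distribution is within total variation distance $1/8$ of uniform, both success probabilities are still at least $3/4$.

The other algorithm studied in [1] avoids convex hulls.

> **Lines-based algorithm**
>
> Repeat $m$ times: draw two random points from $S$, and answer "NO" if the line through them meets $S$ in a non-convex set. If this never happens, answer "YES".

As in [1], we grant this algorithm an exact convexity check on each line.

## 4 Random Lines Do Not Give an Efficient Test

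Let $n\ge3$. We first find an inequality that describes the example of [1]. We then use it to show that few random lines detect non-convexity, and that the example is nevertheless far from convex.

### 4.1 One Inequality Describes the Cross-Polytope with Peaks

The cross-polytope $P=\{x:|x|_1\le1\}$ is defined by the *constraints* $\langle\sigma,x\rangle\le1$, for $\sigma\in\{-1,1\}^n$. The *peak* of $\sigma$ is the convex hull of the corresponding facet and the point $\sigma/(n-2)$. The set $T_n$ is the union of $P$ and its $2^n$ peaks. Two sign vectors, or their constraints, are *adjacent* if they differ in exactly one coordinate.

The peak of $\mathbf 1$ is the simplex with vertices $e_1,\dots,e_n$ and $\mathbf 1/(n-2)$. It is defined by

$$\langle\mathbf 1,x\rangle\ge1,\qquad\langle\mathbf 1,x\rangle-2x_i\le1\quad(1\le i\le n),$$

since each of these $n+1$ inequalities is strict at a different vertex and tight at all the others. They imply $x_i\ge0$, so each peak lies in its own orthant. Taking the union over the orthants,

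$$T_n=\{x:\ |x|_1-2\min_i|x_i|\le1\}.\tag{2}$$

For $v\in\mathbb{R}^k$ with $\langle\mathbf 1,v\rangle>1$, the simplex $\operatorname{conv}\{e_1,\dots,e_k,v\}$ shares a facet with $\operatorname{conv}\{e_1,\dots,e_k,0\}$. Comparing heights gives

$$\operatorname{vol}\big(\operatorname{conv}\{e_1,\dots,e_k,v\}\big)=\frac{\langle\mathbf 1,v\rangle-1}{k!}.\tag{3}$$

In particular,

$$\operatorname{vol}(T_n)=\frac{2^n}{n!}\Big(1+\frac2{n-2}\Big)=\frac{2^n}{(n-2)\,(n-1)!}.\tag{4}$$

### 4.2 Few Lines Detect the Non-convexity

**Proposition 6.** *For $n\ge3$, the line through two random points from $T_n$ meets $T_n$ in a non-convex set with probability at most $(n+1)/2^n$.*

*Proof.* The two largest of the $2^n$ numbers $\langle\sigma,x\rangle$ are $|x|_1$ and $|x|_1-2\min_i|x_i|$, and they are attained at adjacent sign vectors. By (2), a point outside $T_n$ violates two adjacent constraints. A point of $T_n$ violates at most one constraint, which can only be that of its own sign vector.

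Suppose that a line contains a point $r\notin T_n$ between two points of $T_n$. Let $\sigma,\tau$ be adjacent constraints violated at $r$. By linearity, each is violated on the whole of at least one of the two half-lines starting at $r$. It cannot be the same half-line for both, since each half-line contains a point of $T_n$. So every point of the line violates $\sigma$ or $\tau$.

The two random points must therefore have equal or adjacent sign vectors. Their sign vectors are independent and uniform, so this has probability $(n+1)/2^n$. □

### 4.3 No Convex Set Is Close to the Example

Although random lines rarely detect non-convexity, lines parallel to the axes detect enough of it to bound the distance.

**Lemma 7.** *For $n\ge3$ and every convex set $K\subseteq\mathbb{R}^n$,*

$$d(T_n,K)\ge\frac{\operatorname{vol}(T_n)}{3n-4}.$$

*Proof.* For $u\in\mathbb{R}^{n-1}$, put

$$s(u)=\langle\mathbf 1,u\rangle-1,\qquad\mu(u)=\min_ju_j,\qquad g(u)=\min\{2s(u),\ \mu(u)-s(u)\}.$$

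Let $D\subseteq\mathbb{R}^{n-1}$ be the simplex with vertices $e_1,\dots,e_{n-1}$ and $\mathbf 1/(n-2)$. The function $g$ is concave and vanishes at these vertices. Hence $g\ge0$ on $D$, that is, $0\le s\le\mu$ there.

Fix $u\in D$ and consider the segment $\{(u,t):|t|\le\mu(u)\}$. By (2), a point of this segment is in $T_n$ exactly when $|t|\ge s(u)$. The segment thus consists of two pieces of $T_n$, each of length $\mu-s$, with a gap of length $2s$ between them. A convex set either misses one of the pieces or contains the gap. So $K$ and $T_n$ differ along the segment in length at least $g(u)$.

These segments lie in the cone $W=\{(u,t):|t|\le\mu(u)\}$. Inside $W$, the symmetric difference therefore has volume at least $\int_Dg$.

The point $3\cdot\mathbf 1/(3n-4)$ lies between $\mathbf 1/(n-1)$ and $\mathbf 1/(n-2)$, so it is in $D$. At this point $s=1/(3n-4)$ and $g=2/(3n-4)$. By concavity, the region under the graph of $g$ contains a pyramid of that height with base $D$, and so

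$$\int_Dg\ge\frac{V_{n-1}(D)}{n}\cdot\frac2{3n-4}.$$

Permutations and sign changes of the coordinates preserve $T_n$ and carry $W$ to $n2^{n-1}$ cones with disjoint interiors. Since $K$ was arbitrary, the same bound holds in each cone. Adding them gives $d(T_n,K)\ge2^nV_{n-1}(D)/(3n-4)$. Finally, $2^nV_{n-1}(D)=\operatorname{vol}(T_n)$ by (3) and (4). □

The order $1/n$ is optimal, since $d(T_n,P)=\frac2n\operatorname{vol}(T_n)$. Proposition 6, Lemma 7 and a union bound over the $m$ lines give the lower bound of [1], which is proved there for $\epsilon=1/(12n^2)$.

**Theorem 8.** *For $n\ge3$ and $\epsilon<1/(3n-4)$, the set $T_n$ is not $\epsilon$-convex, yet the lines-based algorithm rejects it with probability at most $m(n+1)/2^n$.*

## 5 The Dependence on the Dimension

The sample size in Theorem 5 cannot be lowered to $\mathsf{poly}(n)(c/\epsilon)^n$. The reason is the known fact that about $n^{n/2}$ random points are needed to capture a constant fraction of the volume of a ball [12]. We include a direct argument, a variant of the covering idea of Elekes [13].

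Let $S$ be the Euclidean unit ball, with $n\ge3$. If $x\in C$, some sample point $v$ satisfies $\langle v,x\rangle\ge|x|^2$, and then $|x-v|^2\le1-|x|^2$. So either $|x|^2\le1-2/n$, or $x$ is within $\sqrt{2/n}$ of a sample point. It follows that

$$\frac{\operatorname{vol}(C)}{\operatorname{vol}(S)}\le\frac1e+m\Big(\frac2n\Big)^{n/2}.$$

The right side bounds the probability of passing step 2. To accept the ball with probability $3/4$, the hull algorithm therefore needs $m\ge\frac13(n/2)^{n/2}$, whatever the value of $\epsilon$.

This argument concerns only the hull algorithm. It leaves open whether a test that makes heavier use of the membership oracle can work with $2^{O(n)}$ calls for fixed $\epsilon$.
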